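# On the Depth of Hypotheses in Query Learning and a Lower Bound for Derandomizing Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider exact learning of constant-depth circuits with membership and equivalence queries. Kannan showed that polynomially many queries suffice when hypotheses are ANDs of ORs of concepts. For $\Sigma_d$ targets (depth $d$, with an OR on top), these hypotheses have depth $d+1$ and an AND on top. We show that depth $d+1$ with an OR on top is not enough. For fixed $d\ge2$ and $k\ge1$, a learner that identifies $\Sigma_d$ formulae of size $n$ with $n^k$ queries and $\Sigma_{d+1}$ hypotheses needs hypotheses of size $2^{n^{\Omega(1/(k+d))}}$. Hence a polynomial-query learner for all depth-$d$ circuits needs both of Kannan's additional layers, provided its hypotheses have polynomial size and a fixed type of output gate. The proof also gives a total function that has linear-size probabilistic formulae of depth $d$ and error $1/3$, but whose deterministic circuits of depth $d+1$ have size $2^{n^{\Omega(1/d)}}$.

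## 1 Introduction

In Angluin's model of exact learning [2], a learner identifies an unknown boolean function by questioning a teacher. It may ask for the value at a point, or propose a hypothesis and receive a counter-example. Even with unlimited computation, the number of queries it needs depends on which hypotheses it may propose.

Kannan [13] showed that any class of $2^{\mathrm{poly}(n)}$ concepts on $n$ variables can be learnt with polynomially many queries, using ANDs of ORs of polynomially many concepts. He observed that $AC^0$ circuits can therefore be learnt with $AC^0$ hypotheses. Bshouty, Cleve, Gavaldà, Kannan and Tamon [5] use the same form to learn DNF formulae with AND-OR-AND hypotheses. Kannan also proved a lower bound, for monotone combinations of concepts from a random class. He asked whether smaller hypothesis classes suffice for particular classes such as circuits. We study this question for $AC^0$, measuring a hypothesis class by its depth and its output gate.

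For DNF targets with DNF hypotheses, Angluin [3] proved a superpolynomial lower bound when only equivalence queries are allowed. Hellerstein, Kletenik, Sellie and Servedio [10] gave nearly matching upper and lower bounds in that setting. With membership queries, Hellerstein and Raghavan [12] showed that, for some $\delta>0$, hypotheses with $t^{1+\delta}$ terms do not suffice for $t$-term targets. These bounds concern hypotheses of the same depth as the target. Our lower bound allows the hypothesis an additional layer.

The general criterion for polynomial-query learning is due to Hegedűs [9] and to Hellerstein, Pillaipakkamnatt, Raghavan and Wilkins [11]. To defeat a learner, we need a function that has no small hypothesis and yet agrees, at every point, with almost all concepts in some family. The oracle separations of Santha [17] and of Böhler, Glaßer and Meister [4] give closely related *partial* functions. A partial function does not suffice, since a membership query outside its domain may split the family evenly. Most of our work goes into making the function total while keeping it hard for the additional layer.

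We prove the following for every fixed $d\ge2$.

1. Learning $\Sigma_d$ formulae of size $n$ with $n^k$ queries and $\Sigma_{d+1}$ hypotheses requires hypothesis size $2^{n^{\Omega(1/(k+d))}}$, for fixed $k$. This holds for randomized learners and for arbitrary circuits of this form, which may use negated inputs and need not be built from concepts.

2. With polynomially many queries of polynomial size, $\Sigma_d$ circuits can be learnt with $\Pi_e$ hypotheses exactly when $e\ge d+1$, and with $\Sigma_e$ hypotheses exactly when $e\ge d+2$. In particular, OR-AND-OR hypotheses do not suffice for DNF.

3. Removing the randomness from a depth-$d$ formula with error $1/3$, at polynomial cost in size, can require two additional layers, even when the function is total.

## 2 General Framework

### 2.1 The Model

Circuits have AND and OR gates of unbounded fan-in, with literals as inputs. The *size* is the number of wires, and a *formula* is a circuit whose gates have fan-out 1. A $\Sigma_e$ circuit has depth at most $e$ and an OR gate at the output. A $\Pi_e$ circuit has an AND gate there instead. The *width* of a DNF or CNF is the largest number of literals in a term or clause. Logarithms are to base 2.

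Let $g:\{0,1\}^n\to\{0,1\}$ be the target. A *membership query* at $x$ returns $g(x)$. An *equivalence query* with hypothesis $h$ returns *yes* if $h=g$, and otherwise a point, chosen by the teacher, at which they differ. The learner succeeds when it receives *yes*. We do not restrict its computation. A class of circuits is *polynomially learnable* with a given type of hypothesis if the number of queries and the hypothesis sizes can be bounded by a polynomial in $n$ and the size of the target.

### 2.2 A Counting Principle

We will twice use the encoding method from Razborov's proof [15] of Håstad's switching lemma [7]. In both cases an object has many encodings, and the following form of the method is convenient.

Consider a finite alphabet whose letters have positive weights summing to at most $1/4$. The weight of a word is the product of the weights of its letters.

**Lemma 1** *Let $\Omega$ be a nonempty finite set, $\mathcal B\subseteq\Omega$ and $r\ge1$. Suppose that each member of $\mathcal B$ has an advice word of length at least $r$. Suppose also that, if this word has weight $w$, the member has at least $1/w$ distinct codes, which are elements of $\Omega$. If every member is determined by its advice together with any one of its codes, then $|\mathcal B|<2^{-r}|\Omega|$.*

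**Proof:** Members with the same advice have disjoint sets of codes. So a word of weight $w$ is the advice of at most $w|\Omega|$ members. The words of length at least $r$ have total weight at most $\sum_{b\ge r}4^{-b}<2^{-r}$. ∎

## 3 Learning with an AND Gate on Top

The upper bound is Kannan's [13, Section 3.2]. We recall it with simpler constants.

**Lemma 2** *Suppose that a random concept agrees with $F:\{0,1\}^n\to\{0,1\}$ at each point with probability at least $1-1/(8n)$. Then $F$ is an AND of $n$ ORs of $2n$ concepts each.*

**Proof:** Choose the concepts independently. At a point where $F=0$, each OR accepts with probability at most $1/4$, so the AND errs with probability at most $4^{-n}$. At a point where $F=1$, it errs with probability at most $n8^{-2n}$. Both bounds are less than $2^{-n}$, so some choice is correct everywhere. ∎

To learn a class $\mathcal C$, maintain the set of concepts consistent with the answers so far. If at some point each value is taken by at least a $1/(8n)$ fraction of them, make a membership query there. Otherwise, propose their pointwise majority in the form given by Lemma 2. Every answer other than *yes* removes at least a $1/(8n)$ fraction, so $O(1+n\log|\mathcal C|)$ queries suffice.

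For depth-$d$ concepts of size $s$, the hypotheses are $\Pi_{d+2}$ circuits of size $O(n^2s)$. For $\Sigma_d$ concepts, two layers of OR gates merge and the hypotheses are $\Pi_{d+1}$ circuits.

## 4 A Lower Bound

**Theorem 1** *There is an absolute constant $\varepsilon>0$ with the following property. Let $d\ge2$, $k\ge1$ and $n$ be integers with $k+d\le\varepsilon\log n$, and put $S=2^{n^{\varepsilon/(k+d)}}$.*

*(a) There is a total function $F$ of $n$ variables that has no $\Sigma_{d+1}$ circuit of size at most $S$, together with a random $\Sigma_d$ formula of size at most $n$ that agrees with $F$ at each point with probability at least $1-n^{-2k}$.*

*(b) Suppose that a randomized learner makes at most $n^k$ queries and proposes only $\Sigma_{d+1}$ circuits of size at most $S$. Then, for some teacher and some $\Sigma_d$ target formula of size at most $n$, it succeeds with probability at most $n^{-k}$.*

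The plan is as follows. We start with many ORs, under the promise that either all of them or very few of them are true. A small sample of the ORs distinguishes the two cases. To make the function total, we add to the input a flow that certifies the promise and can be checked locally. We then show that the flow does not help an OR of narrow CNFs to distinguish the cases. Finally, a gadget carries this bound to every depth.

### 4.1 A Total Function

Fix integers $r\ge2$ and $\ell\ge10r^2$, and put
$$m=\ell^2,\qquad c=25r^4,\qquad M=m-c,\qquad K=1000r^6,\qquad L=KM^5 .$$

A *flow* on a directed graph is any map from its edges to $\mathbb Z_M$. Its *support* is the set of edges with nonzero value. Its *excess* at a vertex is the outgoing sum minus the incoming sum. The excesses always sum to zero. If the underlying graph is connected, every assignment of excesses with sum zero is attained.

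Call the $m$ points of the $\ell\times\ell$ grid *sites*. The graph $G$ has two vertices at each site, a *source* and a *junction*. Each source has a single edge, directed to its junction. Junctions at adjacent sites are joined by an edge with an arbitrary fixed direction.

Form $\widehat G$ by replacing each source with a cluster of $K$ *nodes* and each junction with a cluster of $L$ nodes. Each edge $v\to w$ is replaced with all *arcs* from the cluster of $v$ to the cluster of $w$. Fix one junction node $p_0$. A flow on $\widehat G$ is a *configuration* if

- the excess is $-c$ at $p_0$ and $0$ at every other junction node, and
- in each source cluster, at most one node has excess 1 and all others have excess 0.

A source is *on* if one of its nodes has excess 1. The number of sources that are on is congruent to $c$ modulo $M$. Since $c<M$, this number is either $c$ or $m$. We call the configuration *sparse* in the first case and *full* in the second. Both kinds exist.

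We write any flow on $\widehat G$ as a bit string. Order the arcs at each node. Record the value of every arc and, at every node, all the signed partial sums of its arcs. The last of these sums is the excess. Each recorded number $a\in\{0,\dots,M-1\}$ is written as the bits $[a\ge1],\dots,[a\ge M-1]$. We identify a flow with its string.

A node *owns* the bits of its partial sums and of its outgoing arcs. Thus **the bits owned by a node depend only on the flow on the arcs at that node.**

There are at most $9mL^2$ recorded numbers, so the string has $N=O(K^2m^{12})$ bits. Clauses of width 2 check that each number is properly written. After that, a statement "this number equals $a$" is a conjunction of at most two literals. Each remaining condition, including the correctness of each partial sum, involves at most three numbers. Therefore the configurations are exactly the solutions of a CNF $V$ of width 6 with $O(K^2m^{14})$ clauses.

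Define $f:\{0,1\}^N\to\{0,1\}$ by
$$f(z)=0\iff z\text{ is a sparse configuration}.$$
Let $x_{i,a}$ be the first bit of the excess at node $a$ of the source at site $i$. For a sequence $R$ of $t$ sites, put
$$f_R=\neg V\ \vee\ \bigwedge_{i\in R}\ \bigvee_{a=1}^K x_{i,a}.$$
This differs from $f$ only on sparse configurations in which all sources of $R$ are on. So, for uniformly random $R$ and every $z$,
$$\Pr[f_R(z)\ne f(z)]\le(c/m)^t. \tag{1}$$

### 4.2 A Bound for Narrow CNFs

Our flow conditions are Tseitin constraints modulo $M$. The idea of hiding a small system of such constraints inside a large one comes from proof complexity [14, 8]. The next lemma combines it with the one-sided hardness of OR that underlies Santha's separation.

**Lemma 3** *A CNF of width at most $r$ that rejects every sparse configuration accepts less than a $2^{-r}$ fraction of the full configurations.*

**Proof:** Fix such a CNF $\varphi$ and an order on its clauses. A clause *reads* a node if it contains a bit owned by that node. It reads a site if it reads a node in either cluster at that site.

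A *marking* $\omega$ of a full configuration $\pi$ selects a node $\omega_v$ in the cluster of each vertex $v$ of $G$. At a source it must select the node of excess 1. Let $\Omega$ be the set of pairs $(\pi,\omega)$, and let $\mathcal B$ consist of those for which $\varphi$ accepts $\pi$. Every $\pi$ has $L^m$ markings, so it suffices to apply Lemma 1 to $\mathcal B$.

For a flow $\Delta$ on $G$, let $\Delta^\omega$ be the flow on $\widehat G$ that puts $\Delta(v\to w)$ on the arc $\omega_v\to\omega_w$ and zero on all other arcs.

*Routing.* Let $U$ be a set of at most $5r^2$ sites. The rows and columns that avoid $U$ form a nonempty connected set, which misses at most $|U|^2\le c$ sites. By a fixed rule, extend the missed sites to a set $W(U)\supseteq U$ of exactly $c$ sites. Call the junctions at $U$ and the sources at $W(U)$ *locked*.

Send one unit from each of the $M$ unlocked sources to a common junction, along those rows and columns. The resulting flow has excess 1 at every unlocked source. It has excess 0 at every junction, since we work modulo $M$. Its support meets no locked vertex.

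*The stages.* Fix $(\pi,\omega)\in\mathcal B$. We run $r$ stages, starting from $U_1=\emptyset$. At stage $j$, locking refers to $U_j$ and $W_j=W(U_j)$. For a clause $C$, let $B_j(C)$ be the set of unlocked vertices $v$ such that $C$ reads $\omega_v$. A flow $\Delta$ on $G$ *breaks* $C$ at stage $j$ if

- (B1) every edge of its support meets $B_j(C)$ and has no locked endpoint;
- (B2) its excess is 0 at the junctions of $B_j(C)$ and 1 at the sources of $B_j(C)$;
- (B3) $C$ is false on $\pi-\Delta^\omega$.

To show that $C$ can be broken, it is enough to check (B2), (B3) and

- (B1′) if an edge of the support has a locked endpoint, then $C$ reads $\omega_v$ for neither of its endpoints $v$.

Indeed, set $\Delta$ to zero on the edges that do not meet $B_j(C)$. By (B1′), this changes no arc at a node read by $C$, and the remaining edges satisfy (B1). The excesses at $B_j(C)$ are unchanged.

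Some clause can always be broken. If $\Delta$ is the flow from the routing step, then $\pi-\Delta^\omega$ is a sparse configuration, so it falsifies a clause. Conditions (B1′) and (B2) hold for that clause.

Let $C_j$ be the first clause that can be broken at stage $j$. Fix a flow $\Delta_j$ that breaks it, and put $B_j=B_j(C_j)$. This set is nonempty, because $C_j$ is true on $\pi$. Obtain $U_{j+1}$ by adding to $U_j$ the sites read by $C_j$ and their neighbours in the grid. At most $5r$ sites are added, so the routing step applies at every stage. By (B1),
$$B_j\text{ and the endpoints of the support of }\Delta_j\text{ lie at sites of }U_{j+1}\setminus U_j. \tag{2}$$
In particular, different stages act on disjoint sets of sites.

*The codes.* Let $B=B_1\cup\dots\cup B_r$, so that $|B|\ge r$. For each $v\in B$, choose a node $\omega'_v$ in its cluster that is read by none of $C_1,\dots,C_r$. There are at least $K/2$ choices at a source and at least $L/2$ at a junction. Put $\omega'_v=\omega_v$ for $v\notin B$.

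For $1\le j\le r+1$, let $\omega^j$ agree with $\omega'$ on $B_j\cup\dots\cup B_r$ and with $\omega$ elsewhere. Put
$$\pi^j=\pi+\sum_{i\ge j}\bigl(\Delta_i^{\omega'}-\Delta_i^{\omega}\bigr). \tag{3}$$
By (2), we may replace $\omega'$ with $\omega^j$ in this sum. By (2) and (B2), the only effect of the $i$th summand on excesses is to move the unit at each source $v\in B_i$ from $\omega_v$ to $\omega'_v$. Hence $(\pi^1,\omega^1)\in\Omega$. These pairs, one for each choice of $\omega'$, are the codes of $(\pi,\omega)$.

*The advice.* Let $P$ be the set of sites whose source edge lies in the support of some $\Delta_i$. By (B1), each such site contains a vertex of $B$. The advice has one letter for each $v\in B$, listed stage by stage. The letter for $v\in B_j$ gives

- the position in $C_j$ of a bit owned by $\omega_v$;
- a bit saying whether this is the last letter of its stage;
- if the site of $v$ belongs to $P$ and to some $W_i$, the least such $i$ and the position of the site in $W_i$, and otherwise a blank;
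- if $v$ is a junction, the values of $\Delta_j$ on its at most five edges.

Give source letters weight $2/K$ and junction letters weight $2/L$. The number of codes is then at least the reciprocal of the weight of the advice. The total weight of the alphabet is at most
$$2r(rc+1)\left(\frac2K+\frac{2M^5}{L}\right)=\frac{8r(rc+1)}K<\frac14 .$$

*Decoding.* Suppose that we know $(\pi^j,\omega^j)$ and $U_1,\dots,U_j$, as we do for $j=1$. Then we know $W_1,\dots,W_j$, and the advice tells us the set $P_j=(P\cap W_j)\setminus U_j$. We claim that $C_j$ is the first clause $C$ such that

- (D1) $C$ is false on $\pi^j$;
- (D2) $C$ reads no node $\omega^j_v$ with $v$ unlocked at stage $j$;
- (D3) $C$ reads no site of $P_j$.

First we check that $C_j$ has these properties. It reads none of the newly chosen nodes. If it reads $\omega_v$ with $v$ unlocked, then $v\in B_j$, and the mark at $v$ has been moved. This gives (D2).

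The source edge at a site of $P_j$ lies in the support of some $\Delta_i$. We have $i\ge j$ by (2), and $i\ne j$ because the source is locked at stage $j$. So the site lies outside $U_{j+1}$, which gives (D3).

Finally, $C_j$ is false on $\pi-\Delta_j^\omega$. Adding $\Delta_j^{\omega^j}$ changes no arc at a node that it reads, by (B1) and (D2). Neither do the summands of (3) with $i>j$, since they act outside $U_{j+1}$. This gives (D1).

Conversely, let $C$ satisfy (D1)–(D3), and put $\Delta=\sum_{i\ge j}\Delta_i$. We show that $C$ can be broken at stage $j$.

- By (2), an edge in the support of $\Delta$ with a locked endpoint must be the source edge at a site of $P_j$. So (D3) gives (B1′).
- If $v\in B_j(C)$, then (D2) forces $\omega^j_v\ne\omega_v$, so $v\in B_i$ for some $i\ge j$. By (2), $\Delta$ and $\Delta_i$ have the same excess at $v$. This gives (B2).
- The clause $C$ reads no endpoint of the support of $\Delta^{\omega^j}$. This follows from (D2) at unlocked vertices and from (D3) at locked ones. Since $\pi^j=\pi-\Delta^\omega+\Delta^{\omega^j}$, property (D1) gives (B3).

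Thus $C$ does not precede $C_j$, which proves the claim.

Knowing $C_j$, we obtain $U_{j+1}$. The advice then gives $B_j$, the original marks on $B_j$, and $\Delta_j$. Here we use the fact that $\Delta_j$ equals 1 on the edge of each source in $B_j$. We thus recover $\omega^{j+1}$ and
$$\pi^{j+1}=\pi^j-\Delta_j^{\omega^j}+\Delta_j^{\omega^{j+1}}.$$
After $r$ stages we have $(\pi,\omega)$, and Lemma 1 completes the proof. ∎

### 4.3 Increasing the Depth

A *gadget* is a boolean matrix with $2K-1$ rows and $2K$ columns. It is *legal* if each row contains exactly one 1 and each column at most one. A legal gadget has exactly one empty column. Its *value* is 0 if that column is in the left half, and 1 otherwise. On legal gadgets, each of the two values is therefore recognized by a DNF with $K$ terms.

A *switch* consists of a row $p$, a left column $q_0$, a right column $q_1$, and a bijection between the other rows and the other columns. It substitutes a new variable $z$ for entry $(p,q_1)$, and $\neg z$ for entry $(p,q_0)$, or the reverse. We fix the convention that entry $(p,q_0)$ receives $z$ and entry $(p,q_1)$ receives $\neg z$, so that $z=1$ leaves the right column empty. These two entries are *live*. The entries of the bijection become 1, and all others become 0.

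For either setting of $z$, the resulting matrix is legal and has value $z$. Every legal matrix arises from exactly $K$ switches, one for each row whose 1 lies in the half opposite to the empty column. These $K$ switches have disjoint sets of live entries.

Random projections of this general kind are used for depth hierarchies in [16]. Projections that leave one variable per gadget, in a hidden position, are used by Filmus, Meir and Tal [6] to prove shrinkage. We need a switching lemma for ours.

**Lemma 4** *Let $\psi$ be a DNF of width at most $r$ in the entries of any number of disjoint gadgets. Let $\rho$ apply an independent uniformly random switch to each gadget. Then $\psi|_\rho$ has decision tree depth greater than $r$ with probability less than $2^{-r}$.*

**Proof:** Fix $\rho$ for which the depth exceeds $r$. We assign the new variables in stages, until at least $r$ have been assigned.

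At stage $j$, let $T_j$ be the first term that is not identically 0 under $\rho$ and the earlier assignments. Let $B_j$ be the set of unassigned new variables in it, and let $\sigma_j$ be the assignment to $B_j$ that satisfies it. Choose an assignment $\alpha_j$ to $B_j$ that reduces the decision tree depth by at most $|B_j|$, and apply $\alpha_j$. The function is nonconstant at the start of each stage, so $B_j\neq\emptyset$ and there are at most $r$ stages.

For each gadget whose variable lies in $B_j$, consider the legal matrix given by $\rho$ and $\sigma_j$. Replace its switch with any switch that also produces this matrix and whose live entries occur in none of the selected terms. There are at least $K-r^2\ge K/2$ choices. The resulting tuples of switches are the codes of $\rho$.

The advice has one letter for each replaced switch, listed stage by stage. It gives the position in $T_j$ of an originally live entry, the values of the variable under $\sigma_j$ and $\alpha_j$, and a bit marking the end of a stage. There are $8r$ letters. We give each weight $2/K$, for a total below $1/4$.

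To decode, suppose that the switches of the stages before $j$ have been restored and that $\alpha_1,\dots,\alpha_{j-1}$ have been applied. Then $T_j$ is identically 1, by the choice of the new switches. No earlier term is identically 1. Such a term would be true when the gadgets of stages $i\ge j$ take the matrices given by $\rho$ and $\sigma_i$, whereas it is identically 0 under $\rho,\alpha_1,\dots,\alpha_{j-1}$.

We can therefore find $T_j$. For each letter of this stage, the position identifies the gadget, the value under $\sigma_j$ identifies its matrix, and the live entry identifies its original switch. The advice also gives $\alpha_j$. Continuing in this way recovers $\rho$, and Lemma 1 applies. ∎

For a function $g$ of $N$ bits, define $g^{[d]}$ as follows. Replace each bit with a gadget, replace each entry of these gadgets with a further gadget, and so on for $d-1$ layers in all. Evaluate the gadgets from the inputs upwards. If an illegal gadget is met, output 1. Otherwise, output $g$ of the $N$ resulting values.

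**Corollary 1** *Every $\Sigma_{d+1}$ circuit for $f^{[d]}$ has size greater than $2^r$.*

**Proof:** Suppose that there is one of size at most $2^r$. We apply $d-1$ rounds of switches, each of which removes the bottom layer of gadgets. We choose them so that, after round $j$, every gate at height at most $j$ has decision tree depth at most $r$.

This is possible by induction. Before round $j$, a gate at height $j$ computes a DNF of width at most $r$ or the complement of one. Lemma 4 and a union bound over the at most $2^r$ gates give suitable switches. Switches never increase the decision tree depth of lower gates.

After the last round the circuit computes $f$. Merge into the output all OR gates that feed it. Each input of the output gate is now a literal or an AND of decision trees of depth at most $r$. So $f$ is an OR of at most $2^r$ CNFs of width at most $r$. All of them reject every sparse configuration, and one accepts at least a $2^{-r}$ fraction of the full ones. This contradicts Lemma 3. ∎

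### 4.4 The Concept Class

Our concepts are the functions $f_R^{[d]}$, where $R$ ranges over the sequences of $t$ sites.

**Lemma 5** *There is an absolute constant $\lambda$ such that each $f_R^{[d]}$ has a $\Sigma_d$ formula of size at most $m^{14}K^{\lambda(t+d)}$. The same quantity bounds the number of variables.*

**Proof:** Say that a bit has *rank* $j$ if there are $j$ layers of gadgets below it. We claim that each literal of rank $j\ge1$ has a $\Sigma_{j+1}$ formula, with top fan-in $K$ and at most $(2K^2)^j$ leaves, which is correct whenever the gadgets below it are legal. Negating the formula for the opposite literal then gives a $\Pi_{j+1}$ formula as well.

To prove the claim, take the DNF saying that some column in the appropriate half is empty. For $j>1$, substitute the $\Pi_j$ formulae for its literals and merge adjacent AND gates.

The statement that a given gadget is illegal is a DNF with $O(K^3)$ literals, of rank at most $d-2$. The same substitution turns it into a $\Sigma_d$ formula. If all gadgets are legal, none of these formulae accepts. Otherwise, the formula for a lowest illegal gadget accepts. There are $NK^{O(d)}$ gadgets and variables, so the OR of these formulae has size $NK^{O(d)}$.

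It remains to compute $f_R$ when all gadgets are legal. It has a DNF with $O(K^2m^{14})$ terms of width at most 6 and $K^t$ terms of width at most $t$. In a term of width $w$, substitute the $\Sigma_d$ formulae for the literals and distribute the AND over their top OR gates. This gives a $\Sigma_d$ formula of size $wK^{w+O(d)}$.

The OR of all these formulae and the tests for illegality computes $f_R^{[d]}$, within the stated size. ∎

**Proof of Theorem 1:** Put $\xi=n^{\varepsilon/(k+d)}$, so that $\xi\ge2$, and choose
$$r=\lceil \xi\rceil,\qquad \ell=\lfloor n^{1/56}\rfloor,\qquad t=60k .$$
Then $K\le r^{16}\le \xi^{32}$ and $m^{14}\le\sqrt n$. The bound in Lemma 5 is at most $n^{1/2+1920\lambda\varepsilon}$, which is at most $n$ for small enough $\varepsilon$.

Since $k+d\ge3$, we have $c\le K\le n^{11\varepsilon}$ and $n^\varepsilon\ge8$. Also $m\ge n^{1/28}/4$. So, for small enough $\varepsilon$,
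$$c/m\le n^{12\varepsilon-1/28}\le n^{-1/30}\le1/4 .$$
In particular $\ell\ge10r^2$, as Section 4.1 requires.

Let $F=f^{[d]}$ and $F_R=f_R^{[d]}$, padded with unused variables to a total of $n$. They agree on inputs with an illegal gadget. On any other input, by (1), they differ with probability at most $(c/m)^t\le n^{-2k}$. Together with Corollary 1, this proves (a).

For (b), no permitted hypothesis $h$ computes $F$. Let $x_h$ be the first point at which they differ. The teacher returns $x_h$ whenever it is a correct counter-example for the target, and otherwise gives any correct answer.

Fix the learner's coins. Consider the run in which membership queries are answered according to $F$ and each hypothesis $h$ receives $x_h$. This run involves at most $n^k$ points and contains no answer *yes*. With probability at least $1-n^{-k}$, a random target $F_R$ agrees with $F$ at all these points, and then the actual run is this one. Averaging over the coins shows that some target is learnt with probability at most $n^{-k}$. ∎

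**Corollary 2** *Fix $d\ge2$ and $e\ge1$.*

*(a) $\Sigma_d$ circuits are polynomially learnable with $\Pi_e$ hypotheses if and only if $e\ge d+1$, and with $\Sigma_e$ hypotheses if and only if $e\ge d+2$.*

*(b) The class of all depth-$d$ circuits is polynomially learnable with $\Pi_e$ hypotheses if and only if $e\ge d+2$. The same holds for $\Sigma_e$ hypotheses.*

**Proof:** One extra wire turns a $\Pi_e$ circuit into a $\Sigma_{e+1}$ circuit. Part (a) therefore follows from Section 3 and Theorem 1. Complementing all targets and hypotheses exchanges $\Sigma$ and $\Pi$ in both results, which gives (b). ∎

The fixed output gate in (b) matters. A learner that may use both types of output gate can interleave the algorithms for $\Sigma_d$ and $\Pi_d$ targets, and needs only depth $d+1$.

## 5 Lower Bounds on the Depth of Derandomized Circuits

Ajtai and Ben-Or [1] showed that bounded-error probabilistic circuits of constant depth can be made deterministic, with a polynomial increase in size and a constant increase in depth. Our construction shows that the increase in depth must sometimes be at least two, even for total functions.

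**Theorem 2** *Let $d\ge2$ and $d+1\le\varepsilon\log n$. There is a total function $H$ of $n+1$ variables that is computed with error at most $1/3$ at each point by a random formula of depth $d$ and size $O(n)$, whose output gate may be of either type. Every circuit of depth $d+1$ for $H$ has size greater than $2^{n^{\varepsilon/(d+1)}}$, while depth $d+2$ permits size $O(n^3)$.*

**Proof:** Take $F$ and $F_R$ from the proof of Theorem 1 with $k=1$, and let $H(b,y)=b\oplus F(y)$. Choose $R$ at random, and then choose uniformly among
$$\neg b\wedge F_R,\qquad b\vee F_R,\qquad b\wedge\neg F_R,\qquad \neg b\vee\neg F_R .$$
Each has a formula of depth $d$ and size $O(n)$, obtained by attaching the new literal to the output gate or distributing it over the layer below. If $F_R(y)=F(y)$, then three of the four are correct at $(b,y)$. So the error is at most $1/4+n^{-2}\le1/3$.

Now take a circuit of depth $d+1$ for $H$. If its output is an OR gate, set $b=0$. If it is an AND gate, set $b=1$ and negate the circuit. Either way we obtain a $\Sigma_{d+1}$ circuit for $F$, and Theorem 1(a) gives the lower bound.

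Finally, Lemma 2 gives a $\Pi_{d+1}$ circuit of size $O(n^3)$ for $F$. So $\neg b\wedge F$ and $b\wedge\neg F$ have circuits of depth $d+1$ and size $O(n^3)$, and $H$ is their OR. ∎

## 6 Conclusions and Open Problems

For every fixed $d\ge2$, the level $\Pi_{d+1}$ reached by Kannan's construction is the least level of the $\Sigma$, $\Pi$ hierarchy with which $\Sigma_d$ circuits can be polynomially learnt.

Our size bound weakens as the number of queries grows. For fixed $d$ and $\Sigma_{d+1}$ hypotheses of quasipolynomial size, Theorem 1 gives a lower bound of $n^{\Omega(\log n/\log\log n)}$ queries. We do not know whether quasipolynomially many queries suffice for such hypotheses. The analysis of our own function cannot be improved much. If $R$ lists $c+1$ distinct sites then $F_R=F$, so Lemma 5 gives $F$ a $\Sigma_d$ formula of size $\mathrm{poly}(n)\,2^{r^{O(1)}}$.

Our method concerns depth. It does not decide Kannan's question of whether his nearly quadratic size bound extends to non-monotone formulae of unrestricted depth.
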